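\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Sharp R\'enyi Forms of Costa's Entropy Power Inequality along Heat Flows on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we obtain a R\'enyi form of Costa's entropy power inequality in which Gaussian densities remain extremal. Let $P_t$ be the heat semigroup of a complete weighted manifold satisfying $CD(0,m)$ with $m<\infty$, and let $C_\alpha$ be the Babenko--Beckner constant. We prove that, for every $f\ge0$, the quantity $C_\alpha^m\|P_tf\|_\alpha$ is jointly log-convex in $t$ and $1/\alpha$ for $1\le\alpha\le2$. Costa's inequality is the limit $\alpha\to1$, just as Shannon's entropy power inequality is a limit of the sharp Young inequality. On Euclidean space the constant and the upper endpoint $2$ are optimal in every dimension, and for log-concave data the inequality reverses when $0<\alpha\le1$. For each fixed order $1<\alpha\le2$, we also determine the best dimension-free upper bound on the R\'enyi entropy power in terms of its values at two earlier times. This bound is explicit, and uniform distributions on high-dimensional balls attain it asymptotically.
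\end{abstract}

\section{Introduction}

Costa's theorem asserts that Shannon entropy power is concave along heat flow, and isotropic Gaussian densities make it linear \cite{costa,villani}. For R\'enyi entropy of any order other than one, the same concavity is false, and the known substitutes lower the exponent of the entropy power at the price of losing the Gaussian equality case. This raises the question of what the sharp R\'enyi form of Costa's theorem is for the linear heat flow. We give two answers: one in which the order varies with time, and one in which it is fixed.

\subsection{Geometric setting and normalized norms}

Throughout, $(M,g)$ is a complete connected $n$-dimensional Riemannian manifold without boundary, $\phi\in C^\infty(M)$, and $d\mu=e^{-\phi}d\mathrm{vol}$. We write $L=\Delta-\nabla\phi\cdot\nabla$ for the Witten Laplacian and $P_t=e^{tL}$ for its heat semigroup. The Bakry--\'Emery tensors \cite{be} are
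\[
Ric(L)=Ric+\nabla^2\phi,\qquad
Ric_{m,n}(L)=Ric(L)-\frac{\nabla\phi\otimes\nabla\phi}{m-n},\qquad n\le m<\infty .
\]
The value $m=n$ is allowed only for constant $\phi$, in which case terms with denominator $m-n$ are omitted. The condition $CD(0,m)$ is $Ric_{m,n}(L)\ge0$. Statements made ``on $\R^n$'' refer to $\phi=0$ and $m=n$.

For a probability density $u$, the R\'enyi entropy and R\'enyi entropy power of order $\alpha\ne1$ are
\[
h_\alpha(u)=-\alpha'\log\|u\|_\alpha,\qquad N_\alpha(u)=e^{\frac2m h_\alpha(u)},\qquad \alpha'=\frac{\alpha}{\alpha-1}.
\]
At $\alpha=1$ we use the Shannon entropy $h(u)=-\int_M u\log u\,d\mu$. The Babenko--Beckner constant is
\[
C_\alpha=\left(\frac{\alpha^{1/\alpha}}{|\alpha'|^{1/\alpha'}}\right)^{1/2},\qquad C_1=C_\infty=1 .
\]
Our central object is the function of two variables
\begin{equation}\label{eq:Phi}
\Phi_f(t,s):=\log\left(C_{1/s}^m\,\|P_tf\|_{1/s}\right).
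\end{equation}
For a probability density $f$, it records the R\'enyi entropies of all orders at all times.

\subsection{Entropy power inequalities and related literature}

The sharp Young inequality of Beckner and of Brascamp and Lieb \cite{beckner,bl} says that the normalized norms $C_\alpha^n\|\cdot\|_\alpha$ on $\R^n$ are submultiplicative under convolution, with the numbers $1/\alpha'$ adding up. Lieb derived Shannon's entropy power inequality (EPI) from it by letting the exponents tend to one \cite{lieb}. For exponents below one, Young's inequality reverses and leads to the Brunn--Minkowski inequality \cite{bl,dct}.

Costa's theorem strengthens the EPI when one summand is Gaussian. It has been extended to manifolds by Li and Li \cite{lili}, to entropic interpolations by Tamanini \cite{tamanini}, and to a strong EPI by Courtade \cite{courtade}. These results concern Shannon entropy. To our knowledge, no norm inequality with Gaussian extremizers was known to play for Costa's theorem the role that Young's inequality plays for the EPI.

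Savar\'e and Toscani obtained a sharp R\'enyi concavity theorem by passing to a nonlinear diffusion \cite{st}. Along the linear flow, $N_\alpha$ is not concave in general when $\alpha\ne1$ \cite{wy-iso}, and one-dimensional results with smaller exponents were proved in \cite{wyg}. The work closest to ours, and our starting point, is that of Wu and Yu \cite{wy}. Building on identities of Sun \cite{sun}, they showed for $1\le\alpha\le2$, under regularity hypotheses, that $h_\alpha$ is concave in time if $Ric(L)\ge0$, and that $N_\alpha^{2-\alpha}$ is concave if $Ric_{m,n}(L)\ge0$. For $1<\alpha<2$ both inequalities are strict on Gaussians, and at $\alpha=2$ the second is empty.

\subsection{Contributions and the role of the varying order}

Our first contribution is that $\Phi_f$ is jointly convex for orders in $[1,2]$. Gaussians give equality along lines in the $(t,1/\alpha)$-plane on which the order increases with time, which explains why no equality is seen at a fixed order. For log-concave data on $\R^n$ and orders in $(0,1]$, the same function is jointly concave.

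Varying the exponent with time is Gross's idea \cite{gross}; see \cite{bbg} for dimensional versions. There it produces monotonicity, whereas we take one more derivative. The result is a sum of nonnegative terms which reduces, at fixed order, to the computation in \cite{wy,sun}, and which contains the integrand of the $W$-entropy formula of Perelman, Ni, and Li \cite{perelman,ni,li}.

Our second contribution is the optimal dimension-free form of Costa's three-time inequality at a fixed order $1<\alpha\le2$. It is a comparison with an explicit transcendental profile, rather than the concavity of a power of $N_\alpha$. Its proof uses a Riccati inequality along an entropic interpolation, in the spirit of \cite{bakryledoux,leonard,conforti,ccg,tamanini}. None of our results needs bounded geometry or integrability assumptions on derivatives of the solution.

\subsection{Notation}

Integrals and norms are taken with respect to $\mu$, and $\|\cdot\|_\alpha$ is a quasi-norm for $\alpha<1$. The notation $f\ge0$ means that $f$ is measurable, nonnegative, and not almost everywhere zero. For such $f$, the function $P_tf$ is defined by the heat kernel, and its norms may be infinite. We put
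\[
\Gamma_2(w)=\tfrac12L|\nabla w|^2-\langle\nabla w,\nabla Lw\rangle=|\nabla^2w|^2+Ric(L)(\nabla w,\nabla w).
\]
If $Ric_{m,n}(L)\ge0$, then $\Gamma_2(w)\ge(Lw)^2/m$. Finally, we set
\begin{equation}\label{eq:gamma}
\gamma(s):=\log C_{1/s}=\frac{(1-s)\log|1-s|-s\log s}{2},\qquad\text{so that}\qquad
\gamma''(s)=\frac{2s-1}{2s(1-s)} .
\end{equation}

\subsection{Main results}

\subsubsection{Joint convexity in time and order}

Our principal theorem is the following.

\begin{thm}\label{thm:joint}
Suppose that $Ric_{m,n}(L)\ge0$. Then, for every $f\ge0$, the function
\[
\Phi_f:[0,\infty)\times[\tfrac12,1]\to(-\infty,+\infty]
\]
is convex.
\end{thm}

To recover Costa's theorem, let $f$ be a probability density, and assume that $h_\alpha(P_tf)\to h(P_tf)\in\R$ as $\alpha\downarrow1$ at the times considered. For $\lambda>0$ and $\varepsilon\downarrow0$,
\[
\Phi_f(t,1-\varepsilon\lambda)=\frac{m\varepsilon}{2}\left(\lambda\log\frac{\lambda}{N_1(P_tf)}+\lambda\log(e\varepsilon)\right)+o(\varepsilon).
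\]
Apply convexity between $(t,\lambda)=(0,N_1(f))$ and $(T,N_1(P_Tf))$. The terms linear in $\lambda$ cancel, and the limit is
\[
N_1(P_{\theta T}f)\ge(1-\theta)N_1(f)+\theta N_1(P_Tf),\qquad 0<\theta<1 .
\]

In terms of norms, Theorem~\ref{thm:joint} is an interpolation inequality, in which the last exponent may even exceed $2$.

\begin{thm}\label{thm:three}
Suppose that $Ric_{m,n}(L)\ge0$. Let $T>0$, $0<\theta<1$, $1\le\alpha_0<\alpha_1\le\infty$, and $\frac1\alpha=\frac{1-\theta}{\alpha_0}+\frac\theta{\alpha_1}$.
\begin{enumerate}
\item If $\alpha\le2$ and $\alpha_1\le\alpha_0'$, in particular if $\alpha_1\le2$, then for every $f\ge0$,
\begin{equation}\label{eq:three}
\|P_{\theta T}f\|_\alpha\le\left(\frac{C_{\alpha_0}^{1-\theta}C_{\alpha_1}^{\theta}}{C_\alpha}\right)^{m}\|f\|_{\alpha_0}^{1-\theta}\,\|P_Tf\|_{\alpha_1}^{\theta}.
\end{equation}
On $\R^n$ the constant is optimal for every $n$.
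\item If $1<\alpha_0<\alpha_1\le2$ and the right side of \eqref{eq:three} is finite, then equality holds if and only if $m=n$, $M$ is isometric to $\R^n$, and, almost everywhere,
\[
f(x)=c\,e^{-|x-x_0|^2/(4\tau)},\qquad \tau=\frac{T\alpha_1'}{\alpha_0'-\alpha_1'},
\]
for some $c>0$ and $x_0\in\R^n$.
\item If $\alpha_0\ge2$, then \eqref{eq:three} fails for some $f\ge0$ on $\R^n$, for every $n$.
\end{enumerate}
\end{thm}

\subsubsection{Convexity along the hypercontractive curve}

Under positive curvature, hypercontractivity \cite{nelson,gross,be} says that the norm in the next theorem is nonincreasing in time. We add a second-order statement.

\begin{thm}\label{thm:nelson}
Suppose that $Ric(L)\ge K>0$. Let $1<\alpha_0<2$ and $\alpha(t)=1+(\alpha_0-1)e^{2Kt}$. Then, for every $f\ge0$, $\log\|P_tf\|_{\alpha(t)}$ is a convex function of $1/\alpha(t)$ on the range $\alpha_0\le\alpha(t)\le2$.
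\end{thm}

\subsubsection{The reverse inequality for orders below one}

Like Young's inequality, Theorem~\ref{thm:joint} has a reverse form with the same constants. A convexity hypothesis is now required, as it is for the Costa--Cover analogue of Costa's theorem for parallel volumes \cite{cc,fm}.

\begin{thm}\label{thm:reverse}
Let $f\ge0$ be integrable and log-concave on $\R^n$. Then $\Phi_f$ is concave on $[0,\infty)\times[1,\infty)$. Log-concavity cannot be omitted.
\end{thm}

\subsubsection{The optimal comparison at a fixed order}

For $1<\alpha<\infty$ and $0\le\eta<1$, define
\[
\sigma(\eta)=\frac{\eta}{(1-\eta)(1+(\alpha-1)\eta)},\qquad
\Lambda(\eta)=-\log(1-\eta)-\eta+\frac{\log(1+(\alpha-1)\eta)}{\alpha-1}.
\]
Differentiation gives
\begin{equation}\label{eq:Lambda}
\Lambda'(\eta)=\frac{\eta\sigma'(\eta)}{\sigma(\eta)}=\frac{\eta}{1-\eta}+\frac1{1+(\alpha-1)\eta}\ge\frac1\alpha .
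\end{equation}
Both functions are therefore increasing bijections from $[0,1)$ to $[0,\infty)$, and we may define
\[
\Psi_\alpha(\sigma(\eta)):=e^{\Lambda(\eta)} .
\]
As $\alpha\downarrow1$, $\Psi_\alpha(y)$ tends to Costa's linear profile $1+y$.

\begin{thm}\label{thm:fixed}
Suppose that $Ric_{m,n}(L)\ge0$. Let $1<\alpha<\infty$, and let $f\in L^\alpha(M,\mu)$ be a probability density. Let $\kappa,t>0$; if $\alpha>2$, assume also that $\kappa t\ge2(\alpha-2)/\alpha^2$. Then
\[
\frac{N_\alpha(P_tf)}{N_\alpha(f)}\le\Psi_\alpha(\kappa t)
\quad\Longrightarrow\quad
\frac{N_\alpha(P_Tf)}{N_\alpha(f)}\le\Psi_\alpha(\kappa T)\quad\text{for all }T\ge t .
\]
\end{thm}

\begin{thm}\label{thm:balls}
Let $1<\alpha<\infty$ and $\kappa>0$, and let $f_n$ be the uniform density on a ball of radius $\sqrt{2n/(\alpha\kappa)}$ in $\R^n$. Then
\[
\lim_{n\to\infty}\frac{N_\alpha(P_tf_n)}{N_\alpha(f_n)}=\Psi_\alpha(\kappa t)\qquad\text{for every }t>0 .
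\]
Consequently, for each admissible choice of $\alpha,\kappa,t,T$ in Theorem~\ref{thm:fixed}, the bound $\Psi_\alpha(\kappa T)$ cannot be replaced by a smaller number independent of the dimension.
\end{thm}

\subsection{Organization of the proofs}

Section~\ref{sec:aux} introduces a dense class of regular data and computes the Hessian of $\Phi_f$. Theorems~\ref{thm:joint}--\ref{thm:nelson} are proved in Section~\ref{sec:joint}, Theorem~\ref{thm:reverse} in Section~\ref{sec:reverse}, and Theorems~\ref{thm:fixed} and~\ref{thm:balls} in Section~\ref{sec:fixed}. The estimates that justify integration by parts on noncompact manifolds are proved in the appendix.

\section{Auxiliary identities for the convexity proofs}\label{sec:aux}

\subsection{Regular initial data}

Assume $Ric(L)\ge0$, which holds in all our theorems. We use the following standard facts \cite{bgl,wang}. The semigroup $P_t$ has a smooth positive symmetric kernel, satisfies $P_t1=1$, and is a contraction on $L^p(M,\mu)$ for $1\le p\le\infty$. If $w$ is smooth and $w$, $|\nabla w|$, $Lw$ are bounded, then
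\begin{equation}\label{eq:commute}
LP_tw=P_tLw,\qquad|\nabla P_tw|\le P_t|\nabla w| .
\end{equation}
By completeness there are cutoffs $\chi_k\in C_0^\infty(M)$ with $0\le\chi_k\uparrow1$ and $|\nabla\chi_k|\le1/k$. Hence, for a smooth vector field $Z$ and $\Div_\mu Z=\Div Z-\langle\nabla\phi,Z\rangle$,
\begin{equation}\label{eq:ibp}
\int_M\Div_\mu Z\,d\mu=0\qquad\text{whenever }|Z|,\ \Div_\mu Z\in L^1(M,\mu).
\end{equation}

Fix a nonzero nonnegative $\psi_*\in C_0^\infty(M)$, and put $f_*=\int_0^\infty e^{-t}P_t\psi_*\,dt$. We call $f$ \emph{regular} if $f=\psi+\varepsilon f_*$ with $\varepsilon>0$ and $\psi\in C_0^\infty(M)$ nonnegative. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:regular}
A regular $f$ is smooth, positive, bounded, and integrable. There are constants $c_k$ such that $u_t=P_tf$ satisfies, for all $k\ge0$ and $t\ge0$,
\[
|L^ku_t|+|\nabla L^ku_t|\le c_ku_t,\qquad e^{-c_1t}f\le u_t\le e^{c_1t}f .
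\]
\end{lem}

\begin{lem}\label{lem:integrable}
Let $f$ be regular and $\xi=\log P_tf$. Let $\rho$ be a smooth positive probability density with $|\nabla\log\rho|$ bounded. Then $\Gamma_2(\xi)$, $L|\nabla\xi|^2$, $|\nabla|\nabla\xi|^2|$, and $|\nabla L\xi|$ belong to $L^1(\rho\,d\mu)$.
\end{lem}

We pass to general data in two steps. A bounded compactly supported $f\ge0$ is a limit of regular functions simultaneously in all $L^p$, $1\le p<\infty$. An arbitrary $f\ge0$ is an increasing limit of bounded compactly supported functions. In both steps the norms $\|P_tf\|_p$ converge, by contractivity and by monotone convergence, respectively.

\subsection{The second derivative in time and order}

Let $F(t,s)=\log\|P_tf\|_{1/s}$. At a given point $(t,s)$, write
\[
\xi=\log P_tf,\qquad V=\frac{\xi-F}{s},\qquad\rho=e^V,\qquad\delta=2s-1,\qquad q=s(1-s).
\]
Thus $\rho$ is the escort density of order $1/s$. We denote expectation and variance under $\rho\,d\mu$ by $\E$ and $\Var$, and put $I=\E|\nabla V|^2$. Fix $(a,b)\in\R^2$, let a dot stand for $a\partial_t+b\partial_s$, and define
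\[
S=2LV+|\nabla V|^2,\qquad Q=a(1-s)S-\frac bsV .
\]

\begin{prop}\label{prop:hessian}
Let $t>0$. Assume either that $Ric(L)\ge0$, $f$ is regular, and $0<s<1$, or that $f\ge0$ is bounded and compactly supported on $\R^n$ and $s>1$. Then $\partial_tF=-qI$, $\partial_sF=h(\rho)$, and
\begin{equation}\label{eq:hessF}
\ddot F=s\Var Q+2\delta\left(a^2q\,\E\Gamma_2(V)+abI\right).
\end{equation}
Consequently,
\begin{equation}\label{eq:hessPhi}
\ddot\Phi_f=s\Var Q+\frac{2\delta}{q}\,\E\mathcal R,
\end{equation}
where
\begin{equation}\label{eq:R}
\mathcal R=\left|aq\nabla^2V-\frac b2g\right|^2+a^2q^2Ric_{m,n}(L)(\nabla V,\nabla V)
+\frac{\left(aq\langle\nabla\phi,\nabla V\rangle+\frac{(m-n)b}{2}\right)^2}{m-n}.
\end{equation}
\end{prop}

\begin{IEEEproof}
Put $A=\partial_t\xi=L\xi+|\nabla\xi|^2$ and $D=LV+|\nabla V|^2=L\rho/\rho$.

In the first case, Lemma~\ref{lem:regular} shows that $|\nabla V|$, $LV$, $A$, $|\nabla A|$, $LA$, and $\partial_tA$ are bounded. Since $f$ is bounded and $1/s>1$, it also gives $\rho(1+V^2)\le Cf$, locally uniformly in $(t,s)$. Together with Lemma~\ref{lem:integrable} and \eqref{eq:ibp}, this justifies the differentiations and integrations by parts below. In the second case, $\rho$ has Gaussian decay, while $\xi$ and all its derivatives grow at most polynomially, so the same operations are valid.

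Integration by parts gives $\E[Dw]=-\E\langle\nabla V,\nabla w\rangle$ for $w=1,V,A,S$, and $\E Lw=-\E\langle\nabla V,\nabla w\rangle$ for $w=V,A,|\nabla V|^2$. Therefore $\E D=0$, $\E[DV]=\E LV=-I$, and
\begin{equation}\label{eq:DS}
\E[DS]=\E\left[L|\nabla V|^2-2\langle\nabla V,\nabla LV\rangle\right]=2\E\Gamma_2(V).
\end{equation}
Since $\partial_tA=LA+2s\langle\nabla V,\nabla A\rangle$, we also have $\E\,\partial_tA=-\delta\,\E[DA]$.

Differentiating $sV=\xi-F$ twice gives
\[
s\dot V=aA-bV-\dot F,\qquad s\ddot V+2b\dot V=a^2\partial_tA-\ddot F .
\]
The normalization $\int_Me^Vd\mu=1$ implies $\E\dot V=0$ and $\E\ddot V=-\E\dot V^2$. Hence
\begin{equation}\label{eq:raw}
\dot F=a\E A-b\E V,\qquad\ddot F=\frac1s\Var(aA-bV)-a^2\delta\,\E[DA].
\end{equation}
Now
\[
A=sLV+s^2|\nabla V|^2=s\left((1-s)S+\delta D\right).
\]
The first expression gives $\E A=-qI$, which proves the formulas for the first derivatives. The second gives $aA-bV=s(Q+a\delta D)$. On substituting in \eqref{eq:raw}, the terms in $\E D^2$ cancel, and
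\[
\ddot F=s\Var Q+2sa\delta\,\E[DQ]-a^2\delta q\,\E[DS].
\]
Since $s\E[DQ]=aq\,\E[DS]+bI$, formula \eqref{eq:hessF} follows from \eqref{eq:DS}.

By \eqref{eq:gamma}, $\ddot\Phi_f=\ddot F+mb^2\delta/(2q)$. Using $I=-\E LV$, we obtain \eqref{eq:hessPhi} with
\[
\mathcal R=a^2q^2\Gamma_2(V)-abq\,LV+\frac{mb^2}{4}.
\]
Expanding the squares in \eqref{eq:R} yields the same expression.
\end{IEEEproof}

\section{Proofs of the joint convexity theorems}\label{sec:joint}

\subsection{Proof of convexity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:joint}]
Let $f$ be regular. For $t>0$ and $\frac12<s<1$, we have $\delta,q>0$ and $\mathcal R\ge0$. By \eqref{eq:hessPhi}, the Hessian of $\Phi_f$ is positive semidefinite there. By Lemma~\ref{lem:regular} and dominated convergence, $\Phi_f$ is continuous on $[0,\infty)\times[\frac12,1]$, so it is convex on this set. Convexity is preserved in both approximation steps of Section~\ref{sec:aux}.
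\end{IEEEproof}

\begin{rem}
Let $\mathcal W(\rho,\tau)=\tau I+h(\rho)-\frac m2\log(4\pi\tau)-m$ be the $W$-entropy. For regular $f$, along the line $s=1-t/T$, Proposition~\ref{prop:hessian} gives
\[
-T\frac{d}{dt}\Phi_f=\mathcal W\bigl(\rho,\,t(1-t/T)\bigr)+\frac m2\log(4\pi T).
\]
Thus the $W$-entropy of the escort density, at the scale $t(1-t/T)$, is nonincreasing for $0<t\le T/2$. The monotonicity formula of \cite{ni,li} corresponds to $T=\infty$.
\end{rem}

\subsection{Optimal constants and the equality case}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
Put $s_i=1/\alpha_i$, let $t(s)=T(s_0-s)/(s_0-s_1)$, and set $\varphi(s)=\Phi_f(t(s),s)$ for $s_1\le s\le s_0$. Inequality \eqref{eq:three} reads
\begin{equation}\label{eq:chord}
\varphi(1/\alpha)\le(1-\theta)\varphi(s_0)+\theta\varphi(s_1).
\end{equation}

\emph{Part 1.} For $s_1\ge\frac12$, this is Theorem~\ref{thm:joint}. Suppose that $s_1<\frac12$, so that $\frac12<1-s_1\le s_0$. By monotone convergence we may take $f$ bounded and compactly supported. Symmetry of the semigroup and H\"older's inequality give
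\[
\|P_{t(1/2)}f\|_2^2=\int_MP_{t(s_1)}f\;P_{t(1-s_1)}f\,d\mu\le\|P_{t(s_1)}f\|_{\alpha_1}\|P_{t(1-s_1)}f\|_{\alpha_1'} .
\]
Since $\gamma(1-s)=-\gamma(s)$, this says $2\varphi(\frac12)\le\varphi(s_1)+\varphi(1-s_1)$. Let $\ell$ be the affine function that agrees with $\varphi$ at $\frac12$ and $s_0$. By Theorem~\ref{thm:joint}, $\varphi\le\ell$ on $[\frac12,s_0]$. Therefore
\[
\varphi(s_1)\ge2\ell(\tfrac12)-\ell(1-s_1)=\ell(s_1).
\]
Together with $\varphi(1/\alpha)\le\ell(1/\alpha)$, this proves \eqref{eq:chord}.

For the Gaussian $G_\tau(x)=(4\pi\tau)^{-n/2}e^{-|x|^2/(4\tau)}$ on $\R^n$, direct integration gives
\begin{equation}\label{eq:gauss}
\Phi_{G_\tau}(t,s)=\frac n2(1-s)\log\frac{|1-s|}{4\pi(\tau+t)} .
\end{equation}
If $s_0<1$, take $\tau=T(1-s_0)/(s_0-s_1)$, which is the value in Part~2. Then $(1-s)/(\tau+t(s))$ is constant, so $\varphi$ is affine and equality holds. If $s_0=1$, equality is approached as $\tau\downarrow0$. Hence the constant is optimal.

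\emph{Part 2.} Sufficiency has just been shown. Suppose that equality holds. By a diagonal choice in the two approximation steps, there are regular $f_j\to f$ in $L^{\alpha_0}$ for which all three norms in \eqref{eq:three} converge. Put
\[
\varphi_j(r)=\Phi_{f_j}\bigl(rT,\,s_0+r(s_1-s_0)\bigr),\qquad0\le r\le1 .
\]
Then
\[
\int_0^1\min\{(1-\theta)r,\theta(1-r)\}\,\varphi_j''(r)\,dr=(1-\theta)\varphi_j(0)+\theta\varphi_j(1)-\varphi_j(\theta)\longrightarrow0 .
\]
By convexity the $\varphi_j$ are uniformly bounded above. The escort densities along the segment therefore satisfy $\rho_j\ge c\,(P_tf_j)^{1/s}$ with $c>0$ independent of $j$ and $r$. By interior parabolic estimates, $P_tf_j\to P_tf>0$ in $C^\infty_{\mathrm{loc}}((0,\infty)\times M)$.

Apply \eqref{eq:hessPhi} with $(a,b)=(T,s_1-s_0)$. Fatou's lemma shows that the continuous function $\mathcal R$, computed from $\nabla V=s^{-1}\nabla\log P_tf$, vanishes for all $0<r<1$. Fix one such $r$. The first square in \eqref{eq:R} gives
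\[
\nabla^2\log P_tf=-\frac{g}{2(\tau+t)} .
\]
A complete connected manifold carrying a function whose Hessian is a nonzero constant multiple of the metric is isometric to $\R^n$ \cite{tashiro}. Hence $P_tf$ is a multiple of $G_{\tau+t}(\cdot-x_0)$. If $m>n$, the last term of \eqref{eq:R} would equal $(m-n)b^2/4>0$ at $x_0$. Thus $m=n$ and $\phi$ is constant. Gaussian convolution is injective on $L^{\alpha_0}(\R^n)$, so $f$ is a multiple of $G_\tau(\cdot-x_0)$.

\emph{Part 3.} By \eqref{eq:gamma}, $\gamma$ is strictly concave on $[0,\frac12]$, so the constant in \eqref{eq:three} is less than one. For balls $B_R\subset\R^n$, we have $\|P_t\mathbf 1_{B_R}\|_p/|B_R|^{1/p}\to1$ as $R\to\infty$, for all $t\ge0$ and $1\le p\le\infty$. Thus \eqref{eq:three} fails for $f=\mathbf 1_{B_R}$ with $R$ large.
\end{IEEEproof}

\subsection{Proof under positive curvature}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nelson}]
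By approximation we may take $f$ regular. With $s=1/\alpha(t)$, the curve is
\[
t(s)=\frac1{2K}\log\frac{1-s}{s(\alpha_0-1)},\qquad t'=-\frac1{2Kq},\qquad t''=-\frac{\delta}{2Kq^2}.
\]
Use \eqref{eq:hessF} with $(a,b)=(t',1)$, and add $t''\partial_tF=\delta I/(2Kq)$. For $\frac12<s<1/\alpha_0$, we obtain
\[
\frac{d^2}{ds^2}F(t(s),s)=s\Var Q+\frac{\delta}{2K^2q}\bigl(\E\Gamma_2(V)-KI\bigr)\ge0 .
\]
The endpoints are included by continuity.
\end{IEEEproof}

\section{Proof of the reverse inequality}\label{sec:reverse}

For $s>1$ the two terms of \eqref{eq:hessPhi} have opposite signs. We compare them by the $L^2$ duality method, as used in \cite{cfm}, together with a divergence identity familiar from Perelman's entropy. In the direction $a=0$, the resulting variance estimate is the known varentropy bound for log-concave densities; see \cite{fmw}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reverse}]
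The functions $P_tf$ are integrable and log-concave by Pr\'ekopa's theorem. They thus decay exponentially, and $\Phi_f$ is finite. Multiplying $f$ by indicators of large balls and using monotone convergence, we may assume that $f$ is compactly supported. It is bounded, so $\Phi_f$ is continuous on $[0,\infty)\times[1,\infty)$ by dominated convergence. It remains to prove $\ddot\Phi_f\le0$ for $t>0$ and $s>1$.

Put $B=a(1-s)\nabla^2V-\frac{b}{2s}\mathrm{Id}$. Then $\mathcal R=s^2|B|^2$, and \eqref{eq:hessPhi} becomes
\begin{equation}\label{eq:rev}
\ddot\Phi_f=s\left(\Var Q-\frac{2(2s-1)}{s-1}\,\E|B|^2\right).
\end{equation}
We have $\Div(\rho\nabla^2V)=\rho(\nabla\Delta V+\nabla^2V\,\nabla V)=\frac12\rho\nabla S$ and $\Div(\rho\,\mathrm{Id})=\rho\nabla V$. Hence
\[
\rho\nabla Q=2\Div(\rho B).
\]
Let $\mathcal L=\Delta+\nabla V\cdot\nabla$ and $w\in C_0^\infty(\R^n)$. Integrating by parts twice gives
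\[
\E[Q\,\mathcal Lw]=-\E\langle\nabla Q,\nabla w\rangle=2\E\langle B,\nabla^2w\rangle .
\]
Since $V$ is concave, the integrated Bochner formula yields
\[
\E(\mathcal Lw)^2=\E|\nabla^2w|^2-\E\,\nabla^2V(\nabla w,\nabla w)\ge\E|\nabla^2w|^2 .
\]
Therefore $(\E[Q\,\mathcal Lw])^2\le4\,\E|B|^2\,\E(\mathcal Lw)^2$. The functions $\mathcal Lw$ are dense in the mean-zero subspace of $L^2(\rho\,dx)$ \cite{cfm}, so $\Var Q\le4\E|B|^2$. Inserting this in \eqref{eq:rev}, we get
\[
\ddot\Phi_f\le-\frac{2s}{s-1}\,\E|B|^2\le0 .
\]

For the last assertion, fix $s_0>1$ and take $f=\mathbf 1_{U}+\varepsilon\mathbf 1_{U'}$, where $U,U'$ are disjoint sets of volumes $1$ and $\varepsilon^{-1/s_0}$. Then $\partial_s^2F(0,s_0)=(\log\varepsilon)^2/(4s_0^3)$, which exceeds $-n\gamma''(s_0)$ for small $\varepsilon$.
\end{IEEEproof}

\begin{rem}
By \eqref{eq:gauss}, $\Phi_{G_\tau}$ is affine on each ray along which $(s-1)/(\tau+t)$ is constant. Thus Gaussians also give equality in the reverse inequality.
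\end{rem}

\section{Proofs of the fixed-order comparison theorems}\label{sec:fixed}

\subsection{A reverse logarithmic Sobolev inequality}

Fix $1<\alpha<\infty$, and put
\[
\lambda=\frac1{\alpha'},\qquad\eta_*=\max\left\{0,\frac{\alpha-2}{2(\alpha-1)}\right\},\qquad
H(t)=\frac{2}{m\lambda}\log\frac{\|f\|_\alpha}{\|P_tf\|_\alpha}.
\]
The function $H$ is nonnegative and is unchanged when $f$ is multiplied by a positive constant. For a probability density, $e^{H(t)}=N_\alpha(P_tf)/N_\alpha(f)$. Note also that $\sigma(\eta_*)=\max\{0,2(\alpha-2)/\alpha^2\}$.

\begin{prop}\label{prop:rlsi}
Suppose that $Ric_{m,n}(L)\ge0$. Let $f$ be regular, $t>0$, and $\eta=tH'(t)$. Then $0\le\eta<1$, and if $\eta\ge\eta_*$, then
\[
H(t)\ge\Lambda(\eta).
\]
\end{prop}

\begin{IEEEproof}
Normalize $\|P_tf\|_\alpha=1$. For $0\le r\le t$, define
\[
u_r=P_rf,\qquad v_r=P_{t-r}(u_t^{\alpha-1}),\qquad\rho_r=u_rv_r,\qquad\xi=\log u_r,\qquad\zeta=\log v_r .
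\]
By symmetry of the semigroup, each $\rho_r$ is a probability density. Lemma~\ref{lem:regular}, the chain rule, and \eqref{eq:commute} give $|\nabla v_r|+|Lv_r|\le Cv_r$. Hence $u_r/f$ and $v_r/f^{\alpha-1}$ are bounded above and below, and $\rho_r(1+|\xi|+|\zeta|)\le Cf$. These bounds and Lemma~\ref{lem:integrable} justify the following calculations.

\emph{Step 1: The dissipation terms.} Set
\[
J(r)=\int_M|\nabla\xi|^2\rho_r\,d\mu,\qquad
\tilde J(r)=\int_M|\nabla\zeta|^2\rho_r\,d\mu,\qquad
c=\int_M\langle\nabla\xi,\nabla\zeta\rangle\rho_r\,d\mu .
\]
The last quantity does not depend on $r$, because
\begin{equation}\label{eq:c}
c=-\int_Mv_rLu_r\,d\mu=-\int_Mu_t^{\alpha-1}Lu_t\,d\mu=(\alpha-1)J(t)=\frac{m\lambda\eta}{2t}.
\end{equation}
In particular $\eta\ge0$. If $c=0$ there is nothing more to prove, so assume $c>0$. By the Cauchy--Schwarz inequality, $J\tilde J\ge c^2$.

The evolution equations are
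\[
\partial_r\rho_r=\Div_\mu\bigl(\rho_r\nabla(\xi-\zeta)\bigr),\qquad
\partial_r\xi=L\xi+|\nabla\xi|^2,\qquad
\partial_r\zeta=-L\zeta-|\nabla\zeta|^2 .
\]
Also $\int_M\rho_rL\xi\,d\mu=-(J+c)$ and $\int_M\rho_rL\zeta\,d\mu=-(\tilde J+c)$. It follows that
\[
\frac d{dr}\int_M\xi\rho_r\,d\mu=-J,\qquad\frac d{dr}\int_M\zeta\rho_r\,d\mu=\tilde J .
\]
The function $\lambda\xi-(1-\lambda)\zeta=\frac1\alpha\log(u_r^\alpha/\rho_r)$ vanishes at $r=t$. Jensen's inequality at $r=0$ therefore gives
\begin{equation}\label{eq:action}
\frac{m\lambda}{2}H(t)=\log\|f\|_\alpha\ge\frac1\alpha\int_M\rho_0\log\frac{f^\alpha}{\rho_0}\,d\mu
=\int_0^t\bigl(\lambda J+(1-\lambda)\tilde J\bigr)dr .
\end{equation}

\emph{Step 2: A Riccati inequality.} The function $w=|\nabla\xi|^2$ satisfies
\[
\partial_rw=Lw+2\langle\nabla\xi,\nabla w\rangle-2\Gamma_2(\xi).
\]
When we differentiate $J$ and integrate by parts, the terms containing $\nabla w$ cancel. Thus
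\[
J'=-2\int_M\Gamma_2(\xi)\rho_r\,d\mu\le-\frac2m\left(\int_M\rho_rL\xi\,d\mu\right)^2=-\frac2m(J+c)^2 .
\]
Put $z(r)=c/(J(r)+c)$. By \eqref{eq:c},
\begin{equation}\label{eq:z}
z(t)=\lambda,\qquad z'\ge\frac{2c}m=\frac{\lambda\eta}{t}.
\end{equation}
Since $J$ is bounded, $z$ is bounded away from zero. Hence $z_0:=\lambda(1-\eta)>0$, that is, $\eta<1$.

\emph{Step 3: A scalar minimization.} We have $J=c(1-z)/z$ and $\tilde J\ge cz/(1-z)$. So the last integral in \eqref{eq:action} is at least $c\int_0^tk(z(r))\,dr$, where
\[
k(z)=\frac\lambda z+\frac{1-\lambda}{1-z}-1=1+\frac{(2z-1)(z-\lambda)}{z(1-z)} .
\]
The function $k$ is convex on $(0,1)$, equals $1$ at $\lambda$ and at $\frac12$, and decreases on $(0,\min\{\lambda,\frac12\}]$. The hypothesis $\eta\ge\eta_*$ means that $z_0\le\min\{\lambda,\frac12\}$. Consequently $k\ge k(z_0)$ on $(0,z_0]$, and $k\le k(z_0)$ on $[z_0,\lambda]$. By \eqref{eq:z},
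\begin{align*}
c\int_0^t\bigl(k(z(r))-k(z_0)\bigr)dr
&\ge\frac m2\int_{\{r:\,z(r)\ge z_0\}}\bigl(k(z(r))-k(z_0)\bigr)z'(r)\,dr\\
&\ge\frac m2\int_{z_0}^\lambda\bigl(k(z)-k(z_0)\bigr)dz .
\end{align*}
The terms in $k(z_0)$ cancel, since $ct=\frac m2(\lambda-z_0)$. We conclude that
\[
\lambda H(t)\ge\int_{\lambda(1-\eta)}^\lambda k(z)\,dz=\lambda\Lambda(\eta),
\]
as claimed.
\end{IEEEproof}

\subsection{Proof of the comparison}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Let $\Theta(y)=\max\{\eta_*,\Lambda^{-1}(y)\}$ for $y\ge0$. This function is nondecreasing, and it is $\alpha$-Lipschitz by \eqref{eq:Lambda}. For regular $f$, Proposition~\ref{prop:rlsi} says that $rH'(r)\le\Theta(H(r))$ for all $r>0$.

Put $\bar H(r)=\log\Psi_\alpha(\kappa r)$. By \eqref{eq:Lambda},
\[
r\bar H'(r)=\sigma^{-1}(\kappa r)=\Lambda^{-1}(\bar H(r)).
\]
For $r\ge t$ this equals $\Theta(\bar H(r))$, because $\kappa t\ge\sigma(\eta_*)$. Thus $r(H-\bar H)'\le\alpha(H-\bar H)_+$ on $[t,\infty)$, and Gr\"onwall's inequality gives
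\[
\bigl(H(T)-\bar H(T)\bigr)_+\le(T/t)^\alpha\bigl(H(t)-\bar H(t)\bigr)_+ .
\]
Both sides are continuous under $L^\alpha$ convergence of $f$. The inequality therefore holds for every probability density in $L^\alpha$, and the theorem follows.
\end{IEEEproof}

\subsection{Asymptotic extremality of Euclidean balls}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:balls}]
Let $B_R$ be the centered ball with $R^2=2n/(\alpha\kappa)$. Given $t>0$, choose $\eta\in(0,1)$ with $\sigma(\eta)=\kappa t$, and put
\[
\tau=\frac{t(1-\eta)}{\eta},\qquad G(x)=e^{(R^2-|x|^2)/(4\tau)},\qquad v=(P_tG)^{\alpha-1}.
\]
Since $\mathbf 1_{B_R}\le G$, we have $\|P_t\mathbf 1_{B_R}\|_\alpha\le\|P_tG\|_\alpha$.

For a matching lower bound, consider the probability density $\rho_0=G\,P_tv/\|P_tG\|_\alpha^\alpha$. It is proportional to
\[
\exp\left(-\frac{|x|^2}{4t}\left[\frac\eta{1-\eta}+\frac{(\alpha-1)\eta}{1+(\alpha-1)\eta}\right]\right)=e^{-\alpha\kappa|x|^2/4},
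\]
so its coordinates are independent centered Gaussians of variance $R^2/n=2/(\alpha\kappa)$. By the central limit theorem, the shell $\Sigma=\{R^2-\sqrt n\le|x|^2\le R^2\}$ has $\rho_0$-mass at least some $c_0>0$ for all large $n$. On $\Sigma$ we have $G\le e^{\sqrt n/(4\tau)}$. Hence, by H\"older's inequality,
\[
c_0\|P_tG\|_\alpha^\alpha\le\int_\Sigma G\,P_tv\,dx\le e^{\sqrt n/(4\tau)}\|P_t\mathbf 1_{B_R}\|_\alpha\|P_tG\|_\alpha^{\alpha-1}.
\]
The logarithms of the two norms thus differ by $O(\sqrt n)$. Evaluating the Gaussian norm and using Stirling's formula, we obtain
\begin{align*}
\frac2n\log\|P_t\mathbf 1_{B_R}\|_\alpha&\longrightarrow\frac{1+(\alpha-1)\eta}{\alpha}+\log(1-\eta)+\frac1\alpha\log\frac{4\pi t}{\alpha\eta},\\
\frac2n\log\|\mathbf 1_{B_R}\|_\alpha&\longrightarrow\frac1\alpha\log\frac{4\pi e}{\alpha\kappa}.
\end{align*}
Since $\eta/(\kappa t)=(1-\eta)(1+(\alpha-1)\eta)$, the second limit minus the first equals $\Lambda(\eta)/\alpha'$. So $H(t)\to\Lambda(\eta)=\log\Psi_\alpha(\kappa t)$.

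Finally, for any $0<\tilde\kappa<\kappa$, the balls associated with $\tilde\kappa$ satisfy the hypothesis of Theorem~\ref{thm:fixed} for large $n$, and their ratio at time $T$ tends to $\Psi_\alpha(\tilde\kappa T)$. Letting $\tilde\kappa\uparrow\kappa$ proves optimality.
\end{IEEEproof}

\begin{rem}
Near zero,
\[
\log\Psi_\alpha(y)=y-\frac{2-\alpha}{2}y^2+O(y^3).
\]
The exponent $2-\alpha$ of \cite{wy} is therefore the second-order coefficient of the optimal profile. Over long times the two bounds are of different orders. The profile $\Psi_\alpha(y)$ grows linearly, whereas the inequalities of \cite{wy} integrate to $(1+(2-\alpha)y)^{1/(2-\alpha)}$ for $\alpha<2$, and to $e^y$ for $\alpha=2$. For $\alpha>2$ the expansion is not concave, so by Theorem~\ref{thm:balls} R\'enyi entropy is not concave in time in high dimensions. We have not determined the optimal comparison for $\alpha>2$ when $\kappa t<2(\alpha-2)/\alpha^2$.
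\end{rem}

\appendix[Estimates for regular data on noncompact manifolds]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:regular}]
The function $f_*$ is positive, bounded, and integrable. It solves $Lf_*=f_*-\psi_*$, so it is smooth by elliptic regularity. Since $\psi_*$ has compact support and $P_1\psi_*>0$, we have $|\nabla\psi_*|\le CP_1\psi_*$. By \eqref{eq:commute},
\[
|\nabla f_*|\le C\int_0^\infty e^{-t}P_{t+1}\psi_*\,dt\le eCf_* .
\]
If $f=\psi+\varepsilon f_*$, then $L^kf-\varepsilon f_*\in C_0^\infty(M)$ for every $k\ge0$. Hence $|L^kf|+|\nabla L^kf|\le c_kf$. Applying \eqref{eq:commute} transfers these bounds to $u_t$. In particular $|\partial_t\log u_t|\le c_1$, which gives the remaining estimate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:integrable}]
Write $w=|\nabla\xi|^2$ and $\Gamma=\Gamma_2(\xi)\ge|\nabla^2\xi|^2$. By Lemma~\ref{lem:regular}, both $w$ and the gradient of $L\xi+w=Lu_t/u_t$ are bounded. Therefore
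\begin{equation}\label{eq:app}
|\nabla w|\le C\sqrt\Gamma,\qquad|\nabla L\xi|+|Lw-2\Gamma|\le C(1+\sqrt\Gamma).
\end{equation}
Since $|\nabla\log\rho|$ is bounded, it follows that $\Div_\mu(\rho\nabla w)\ge\rho(\Gamma-C)$ for a larger $C$. Multiplying by $\chi_k^2$ and integrating by parts, we get
\[
\int_M\chi_k^2\Gamma\rho\,d\mu\le C+\frac2k\int_M\chi_k|\nabla w|\rho\,d\mu\le C+\frac{2C}k\left(\int_M\chi_k^2\Gamma\rho\,d\mu\right)^{1/2}.
\]
The left side is thus bounded in $k$, and $\Gamma\in L^1(\rho\,d\mu)$ by monotone convergence. The other assertions follow from \eqref{eq:app}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{bbg} D.~Bakry, F.~Bolley, and I.~Gentil. Dimension dependent hypercontractivity for Gaussian kernels. {\em Probability Theory and Related Fields}, 154:845--874, 2012.

\bibitem{be} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In {\em S\'eminaire de Probabilit\'es XIX}, pages 177--206. Springer, 1985.

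\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bakryledoux} D.~Bakry and M.~Ledoux. A logarithmic Sobolev form of the Li--Yau parabolic inequality. {\em Revista Matem\'atica Iberoamericana}, 22(2):683--702, 2006.

\bibitem{beckner} W.~Beckner. Inequalities in Fourier analysis. {\em Annals of Mathematics}, 102(1):159--182, 1975.

\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. {\em Advances in Mathematics}, 20(2):151--173, 1976.

\bibitem{ccg} G.~Clerc, G.~Conforti, and I.~Gentil. Long-time behaviour of entropic interpolations. {\em Potential Analysis}, 59, 2023.

\bibitem{conforti} G.~Conforti. A second order equation for Schr\"odinger bridges with applications to the hot gas experiment and entropic transportation cost. {\em Probability Theory and Related Fields}, 174:1--47, 2019.

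\bibitem{cfm} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\em Journal of Functional Analysis}, 214(2):410--427, 2004.

\bibitem{costa} M.~Costa. A new entropy power inequality. {\em IEEE Transactions on Information Theory}, 31(6):751--760, 1985.

\bibitem{cc} M.~Costa and T.~M. Cover. On the similarity of the entropy power inequality and the Brunn--Minkowski inequality. {\em IEEE Transactions on Information Theory}, 30(6):837--839, 1984.

\bibitem{courtade} T.~A. Courtade. Strengthening the entropy power inequality, 2016. arXiv:1602.03033.

\bibitem{dct} A.~Dembo, T.~M. Cover, and J.~A. Thomas. Information theoretic inequalities. {\em IEEE Transactions on Information Theory}, 37(6):1501--1518, 1991.

\bibitem{fmw} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. In {\em High Dimensional Probability VII}, pages 45--60. Birkh\"auser, 2016.

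\bibitem{fm} M.~Fradelizi and A.~Marsiglietti. On the analogue of the concavity of entropy power in the Brunn--Minkowski theory. {\em Advances in Applied Mathematics}, 57:1--20, 2014.

\bibitem{gross} L.~Gross. Logarithmic Sobolev inequalities. {\em American Journal of Mathematics}, 97(4):1061--1083, 1975.

\bibitem{leonard} C.~L\'eonard. On the convexity of the entropy along entropic interpolations, 2013. arXiv:1310.1274.

\bibitem{lili} S.~Li and X.-D. Li. On the Shannon entropy power on Riemannian manifolds and Ricci flow. {\em Tohoku Mathematical Journal}, 76(4):577--608, 2024.

\bibitem{li} X.-D. Li. Perelman's entropy formula for the Witten Laplacian on Riemannian manifolds via Bakry--Emery Ricci curvature. {\em Mathematische Annalen}, 353(2):403--437, 2012.

\bibitem{lieb} E.~H. Lieb. Proof of an entropy conjecture of Wehrl. {\em Communications in Mathematical Physics}, 62(1):35--41, 1978.

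\bibitem{nelson} E.~Nelson. The free Markoff field. {\em Journal of Functional Analysis}, 12(2):211--227, 1973.

\bibitem{ni} L.~Ni. The entropy formula for linear heat equation. {\em Journal of Geometric Analysis}, 14(1):87--100, 2004.

\bibitem{perelman} G.~Perelman. The entropy formula for the Ricci flow and its geometric applications, 2002. arXiv:math/0211159.

\bibitem{st} G.~Savar\'e and G.~Toscani. The concavity of R\'enyi entropy power. {\em IEEE Transactions on Information Theory}, 60(5):2687--2693, 2014.

\bibitem{sun} L.~Sun. Concavity of Tsallis entropy and Tsallis entropy power along heat flow, 2026. arXiv:2601.12944.

\bibitem{tamanini} L.~Tamanini. A generalization of Costa's entropy power inequality, 2020. arXiv:2012.12230.

\bibitem{tashiro} Y.~Tashiro. Complete Riemannian manifolds and some vector fields. {\em Transactions of the American Mathematical Society}, 117:251--275, 1965.

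\bibitem{villani} C.~Villani. A short proof of the ``concavity of entropy power''. {\em IEEE Transactions on Information Theory}, 46(4):1695--1696, 2000.

\bibitem{wang} F.-Y. Wang. {\em Analysis for Diffusion Processes on Riemannian Manifolds}. World Scientific, 2014.

\bibitem{wy-iso} H.~Wu and L.~Yu. Entropic isoperimetric and Cram\'er--Rao inequalities for R\'enyi--Fisher information. {\em IEEE Transactions on Information Theory}, 72(2):901--920, 2026.

\bibitem{wy} H.~Wu and L.~Yu. On the concavity of R\'enyi entropy and R\'enyi entropy power along heat flows on manifolds, 2026. arXiv:2611.13040.

\bibitem{wyg} H.~Wu, L.~Yu, and L.~Guo. On the complete monotonicity of R\'enyi entropy. {\em IEEE Transactions on Information Theory}, 71(7):4895--4914, 2025.

\end{thebibliography}
\end{document}
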